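# Nested CROWN: The Exact Price of Self-Consistent and Monotone Robustness Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate should not weaken when the input region shrinks. Linear programming (LP) bounds have this monotonicity, but CROWN bounds do not. We ask how much tightness it costs to restore monotonicity under the self-consistency condition of Lyu et al. (2020), which allows each neuron one pair of bounding lines. The cost is measured by the worst ratio of output interval widths to those of the LP on two-layer networks. For ReLU, and for every non-affine convex Lipschitz activation, self-consistency alone costs exactly a factor of $2$. Self-consistency with monotonicity costs exactly $1+\rho=4.5911\ldots$, where $\rho\ln\rho=1+\rho$. The lower bounds hold for verifiers with unlimited computation. The second constant is attained by an explicit one-pass rule, *Nested CROWN*, which is monotone at every depth. For ReLU, loosening the bounding lines is unavoidable. We also show that an absolute constant factor suffices for every continuous activation.

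## 1 Introduction

Small input perturbations can change the predictions of a neural network. Attacks exhibit such perturbations, while verifiers prove that a region contains none. Verifiers are usually called on many related regions: a certified radius is found by binary search, and a difficult region is split into smaller ones. Both uses rest on the expectation that smaller regions are easier to certify.

Fast-Lin (Weng et al. 2018), CROWN (Zhang et al. 2018) and DeepPoly (Singh et al. 2019) enclose each activation between two lines. Salman et al. (2019) showed that these methods are dominated by the relaxation that uses the convex hull of each activation graph. Lyu et al. (2020) then isolated the *self-consistency* condition. They proved that under it CROWN solves its own LP exactly, and that tighter lines give tighter bounds. Their method FROWN drops the condition and searches, separately for each bound, among the *tightest* lines, meaning those that no other valid line dominates. Optimized lines were developed further by Xu et al. (2021) and Kern et al. (2026).

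A smaller region, however, need not receive tighter lines. Consider
$$F(\mathbf x)=\mathrm{ReLU}\big(1+x_1-2\,\mathrm{ReLU}(x_2-2)\big)+\tfrac12$$
on $\ell_\infty$ balls around the origin, with $x_1$ carried by an always active neuron. At radius $4$ the outer neuron has interval $[-7,5]$, so CROWN chooses lower slope $0$ and proves $F\ge\frac12$. At radius $2$ the interval is $[-1,3]$, the slope is $1$, and CROWN proves only $F\ge-\frac12$.

Monotonicity is classical in interval analysis, where Caprani and Madsen (1980) established it for mean value forms. Scott, Stuber and Barton (2011) established it for McCormick relaxations, which are not restricted to two lines. The discontinuity of CROWN's slope choice was studied by Jovanović et al. (2022). We know of no earlier determination of the tightness that two-line relaxations must lose in order to be monotone.

We make three contributions. The *price* of a verifier is its worst width ratio against the LP on two-layer networks (Definition 1).

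1. We determine the optimal price of self-consistency, with and without monotonicity, for all non-affine convex Lipschitz activations. Table 1 lists the values for ReLU.
2. We show that tightest lines leave little room for monotonicity. For ReLU they force an infinite price. For Sigmoid and Tanh, exactly one rule in FROWN's search space is monotone.
3. We construct a monotone rule of price at most $225$ for every continuous activation.

**Table 1: Prices for ReLU.**

| Verifier | Price |
|---|---|
| LP, or FROWN at its global optimum (monotone, not self-consistent) | $1$ |
| Best self-consistent verifier | $2$ |
| Fast-Lin and CROWN | $3$ |
| Best self-consistent monotone verifier | $4.5911\ldots$ |
| Any self-consistent monotone verifier using only tightest lines | $\infty$ |

## 2 Backgrounds

**Definitions.** An $m$-layer network has $\mathbf a^{(0)}=\mathbf x$, $\mathbf z^{(k)}=\mathbf W^{(k)}\mathbf a^{(k-1)}+\mathbf b^{(k)}$ and $\mathbf a^{(k)}=\sigma(\mathbf z^{(k)})$, with output $\mathbf z^{(m)}$. The activation $\sigma:\mathbb R\to\mathbb R$ is continuous, and the input ranges over a ball $\mathbb B=\mathbb B_p(\mathbf x_0,\epsilon)$. We write $z_+=\mathrm{ReLU}(z)$.

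We call $\sigma$ *ReLU-like* if $\sigma(z)/z$ has two distinct finite limits as $z\to\pm\infty$. Every non-affine convex Lipschitz activation is ReLU-like, including leaky ReLU and softplus. So are GELU and SiLU.

**Table 2: Notation for an interval $I=[l,u]$.**

| Notation | Definition |
|---|---|
| $c$, $r$ | midpoint and half-length of $I$ |
| $\chi_I$ | chord of $\sigma$ over $I$ |
| $H_I$ | convex hull of the graph of $\sigma$ over $I$ |
| $D_I$ | length of the vertical section of $H_I$ at $c$ |
| $L\le\sigma\le U$ | bounding lines on $I$ |
| $T_I$ | trapezoid $\{(z,a):z\in I,\ L(z)\le a\le U(z)\}$ |
| $A$, $B$ | endpoint errors $\sigma(u)-L(u)$ and $\sigma(l)-L(l)$ |

**The LP problem.** This relaxation requires $\mathbf x\in\mathbb B$ and $(z,a)\in H_I$ for each hidden neuron with pre-activation interval $I$. The intervals are computed layer by layer from the same relaxation. As is customary, we say "LP" even when the constraints are not polyhedral. Let $\Gamma_i^*(\mathbb B)$ be the resulting range of output $i$. On two-layer networks, the minimax theorem identifies its endpoints with the best bounds obtainable by optimizing the lines separately for each endpoint.

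**CROWN solutions.** CROWN bounds each pre-activation by substituting lines backwards to the input.

**Condition 1 (Self-consistency; Lyu et al. 2020).** *Each hidden neuron has one pair of bounding lines, which is used in all bounds for all later neurons and outputs.*

A *self-consistent verifier* is any procedure that chooses such lines, given the network and the ball, and returns the CROWN output intervals $\Gamma_i(\mathbb B)$. It may inspect the whole network and take unlimited time. A *rule* is the special case in which a neuron's lines depend only on its interval. All rules we construct use $L=U=\sigma$ on intervals where $\sigma$ is affine.

Let $P_k(\mathbb B)$ be the set of $(\mathbf x,\mathbf a^{(1)},\ldots,\mathbf a^{(k)})$ with $\mathbf x\in\mathbb B$ and $(z,a)\in T_I$ at every neuron of the first $k$ layers. We use Theorem 1 of Lyu et al. (2020) in the following form: under Condition 1, the CROWN interval of a coordinate of $\mathbf z^{(k+1)}$ is exactly its range over $P_k(\mathbb B)$.

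## 3 Relation Between Self-Consistent Bounds and the LP

**Definition 1.** *The price of a verifier is the least $C\ge1$ such that $|\Gamma_i(\mathbb B)|\le C\,|\Gamma_i^*(\mathbb B)|$ for all two-layer networks, outputs and balls. It is infinite if there is no such $C$.*

Section 5 explains the choice of two layers and treats deeper networks. All our upper bounds on the price come from one planar condition.

**Lemma 1.** *Suppose that for each $I$ there is a point $o_I\in H_I$ with abscissa $c$ such that a rule satisfies*
$$T_I\subseteq o_I+C\,(H_I-o_I).\tag{1}$$
*Then its price is at most $C$. Moreover, the area of $T_I$ is at most $C$ times the area between any valid pair of lines.*

Proof: First-layer intervals are centred at the pre-activations of $\mathbf x_0$. Hence $\mathbf x_0$ and the ordinates of the points $o_I$ form an LP-feasible point. Contraction by $1/C$ towards this point maps $P_1(\mathbb B)$ into the LP feasible set and divides output differences by $C$. For the second claim, (1) gives $U(c)-L(c)\le CD_I$, and every valid pair of lines encloses area at least $|I|D_I$. ∎

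We usually take $o_I=(c,\chi_I(c))$. Let $g(z)$ be the vertical distance from the chord down to the lower boundary of $H_I$. It is concave and vanishes at $l$ and $u$. The two lower vertices of $T_I$ satisfy (1) exactly when
$$A\le C\,g(c+r/C),\qquad B\le C\,g(c-r/C).\tag{2}$$
If $U$ is the chord, (2) therefore implies (1).

For ReLU on $[-v,u]$ with $u,v>0$, we have $g(z)=\min\{u(z+v),\,v(u-z)\}/(u+v)$. Then (2) becomes
$$2A\le\min\{(C-1)v,\,(C+1)u\},\qquad 2B\le\min\{(C-1)u,\,(C+1)v\}.\tag{3}$$

**Theorem 1.** *Every continuous activation has a rule of price at most $2$. If the activation is ReLU-like, every self-consistent verifier has price at least $2$. For ReLU, price $2$ is attained by the chord together with the lower line*
$$L(z)=\frac{u^2}{u^2+l^2}\,z\qquad(l<0<u),$$
*whereas Fast-Lin and CROWN have price $3$.*

The proof is in Section A.2.

## 4 Nested CROWN

We now add the requirement that fails in the introductory example.

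**Condition 2 (Monotonicity).** *For every network and output, $\mathbb B'\subseteq\mathbb B$ implies $\Gamma_i(\mathbb B')\subseteq\Gamma_i(\mathbb B)$.*

Under this condition the certified radii form an interval, so binary search is correct. The supremum $\epsilon^*$ of the radii certified for a fixed class also satisfies $\epsilon^*(\mathbf x')\ge\epsilon^*(\mathbf x)-\|\mathbf x-\mathbf x'\|_p$, by the triangle inequality.

**Definition 2.** *A rule is nested if $J\subseteq I$ implies $T_J\subseteq T_I$.*

A nested rule is monotone at every depth. Indeed, $P_k(\mathbb B')\subseteq P_k(\mathbb B)$ gives nested intervals in layer $k+1$, hence nested trapezoids, and hence $P_{k+1}(\mathbb B')\subseteq P_{k+1}(\mathbb B)$. This is the argument of Theorem 2 of Lyu et al. (2020), applied to two balls.

Two different lines through the kink of ReLU cross there. A nested rule can therefore change its slope only by also lowering the line. The following rule does so at the optimal rate.

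Let $\rho=3.5911\ldots$ be the solution of $\rho\ln\rho=1+\rho$. On $[-v,u]$ with $u,v>0$, *Nested CROWN* uses the chord as its upper line and $L(z)=sz-h$ as its lower line, where
$$(s,h)=\begin{cases}
\big(1,\ \rho v/2\big), & u\ge\rho v,\\[4pt]
\Big(\dfrac12+\dfrac{\ln(u/v)}{2\ln\rho},\ \dfrac{u+v}{2\ln\rho}\Big), & 1/\rho\le u/v\le\rho,\\[8pt]
\big(0,\ \rho u/2\big), & v\ge\rho u.
\end{cases}\tag{4}$$
The equation defining $\rho$ makes the cases agree on their boundaries. The rule takes constant work per neuron and leaves the rest of CROWN unchanged.

**Theorem 2.** *Rule (4) is valid, nested, and satisfies (2) with $C=1+\rho$. Every convex activation has a rule with the same three properties whose upper line is the chord. These rules are monotone and have price at most $1+\rho$.*

Proof: Rule (4) is valid because $0\le s\le1$ and $h\ge0$.

Chords of a convex function rise as the interval grows, so nestedness concerns only $L$. It is immediate if the smaller interval does not contain $0$ in its interior. Otherwise we enlarge $u$ and then $v$ continuously. In the middle case of (4), for $-v\le z\le u$,
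$$\frac{\partial L(z)}{\partial u}=\frac{z/u-1}{2\ln\rho}\le0,\qquad \frac{\partial L(z)}{\partial v}=\frac{-z/v-1}{2\ln\rho}\le0.$$
In the other two cases, $s$ is constant and $h$ is nondecreasing. Thus the rule is nested.

For fixed $v$, the error $A=(1-s)u+h$ is nondecreasing in $u$, since its derivatives in the three cases are $0$, $1-s$ and $1+\rho/2$. It eventually equals $\rho v/2$, so $2A\le\rho v$. Symmetrically, $B=sv+h$ satisfies $2B\le\rho u$. In particular $2h\le\rho u$, which gives $2A\le(\rho+2)u$. Likewise $2B\le(\rho+2)v$. This is (3) with $C=1+\rho$.

Now let $\sigma$ be convex, and let $\mu$ be its second derivative, a locally finite nonnegative measure. On $I$,
$$\sigma(z)=\sigma(l)+\sigma'_+(l)(z-l)+\int_{(l,u)}(z-b)_+\,d\mu(b),$$
where $\sigma'_+$ is the right derivative. Let $e_I(z)$ be the error of the ReLU lower line on $I$, which vanishes unless $0$ is interior to $I$. Define
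$$L(z)=\sigma(z)-\int_{\mathbb R}e_{I-b}(z-b)\,d\mu(b).$$
The representation of $\sigma$ shows that $L$ is affine on $I$. The integrand is nonnegative and increases with $I$, so the rule is valid and nested. Finally, $A$, $B$ and $g$ are the $\mu$-integrals of their ReLU counterparts, so (2) is preserved. ∎

Neither knowledge of the whole network nor additional computation improves the constant.

**Theorem 3.** *For a ReLU-like activation, every verifier satisfying Conditions 1 and 2 has price at least $1+\rho$. Hence the optimal price is exactly $1+\rho$ for every non-affine convex Lipschitz activation.*

The proof, in Section A.3, averages an arbitrary verifier into a scale-invariant nested rule and then integrates two differential inequalities. It uses only networks with one input.

We next examine tightest lines. For ReLU with $l<0<u$, the tightest lower lines are $L(z)=sz$ with $0\le s\le1$. For Sigmoid and Tanh, let $s_0$ be the slope of the chord. FROWN's search space for the lower line consists of the chord if $\sigma'(l)>s_0$, and otherwise of the valid tangents at points of $[l,\min(u,0)]$. The upper lines are symmetric.

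**Theorem 4.** *For ReLU, every verifier that satisfies Conditions 1 and 2 and uses only tightest lines has infinite price. For Sigmoid and Tanh, the only monotone rule in FROWN's search space is*
$$L(z)=\sigma(l)+\min\{\sigma'(l),s_0\}(z-l),\qquad U(z)=\sigma(u)+\min\{\sigma'(u),s_0\}(z-u).\tag{5}$$

The proof is in Section A.4. Endpoint tangents are not new: NeWise (Zhang et al. 2022) uses them to obtain tight bounds for networks with nonnegative weights. Theorem 4 shows that monotonicity forces them.

Once looser lines are admitted, a bounded price requires no assumption on the shape of the activation.

**Theorem 5.** *Every continuous activation has a nested rule of price at most $225$.*

The proof is in Section A.5.

## 5 Discussion

**Deeper networks.** With three layers, no self-consistent ReLU verifier has a finite width ratio against the full LP. On $[-1,1]$, the LP gives width zero to both outputs $(-x_+)_+$ and $(x-x_+)_+$. A shared lower line for $x_+$ satisfies $L(-1)+L(1)=2L(0)\le0$, so $L(-1)<0$ or $L(1)<1$. One outer neuron then has a positive upper bound, and its output interval has positive width.

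Monotonicity and the area guarantee of Lemma 1 hold at all depths. There is also a width guarantee against the method that Salman et al. (2019) call LP-last, which solves the LP using the intervals supplied by bound propagation.

**Theorem 6.** *On an $m$-layer network with a convex activation, each output interval of the rule in Theorem 2 is at most $(3+\rho)^{m-1}$ times as wide as that of the LP built on the same pre-activation intervals.*

The factor does not depend on the weights or the layer sizes. The proof is in Section A.6.

**The constant.** The number $1+\rho$ is also the optimal randomized competitive ratio for searching a line (Beck and Newman 1970; Kao, Reif and Tate 1996). Informally, a lower slope is a guess about which side of the kink will dominate, and revising the guess costs the distance already covered. Our proofs do not use this analogy.

**Limitations.** Our guarantees are worst-case, and we report no experiments. We have not optimized the constant $225$ or determined the exact prices for Sigmoid and Tanh. Binary search alone needs monotonicity only for concentric balls, which may cost less.

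## 6 Conclusion

For non-affine convex Lipschitz activations, sharing bounding lines costs exactly a factor of $2$ against the LP on two-layer networks. Requiring monotone certificates raises the factor to exactly $4.5911\ldots$. For ReLU, a closed-form change to CROWN's lower line attains this optimum, while no monotone choice of tightest lines attains any finite factor.

## Appendix

### A.1 Reduction to ReLU

In one dimension, the balls are the compact intervals, for every $p$.

**Lemma 2.** *Suppose that a ReLU-like activation has a self-consistent verifier of price $C<\infty$. Fix finitely many neurons $(x-b_j)_+$, with repetitions allowed, finitely many outputs $w_0x+\sum_jw_j(x-b_j)_+$, and finitely many nondegenerate input intervals. For each interval, one can choose one pair of lines per neuron so that all output widths, with $w_0x$ treated exactly, are at most $C$ times their LP widths. If the verifier is monotone, the choice can be made so that these output intervals are also monotone.*

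Proof: As $R\to\infty$, the functions $\sigma_R(z)=\sigma(Rz)/R$ converge uniformly on bounded sets to some $\phi(z)=\alpha z+\kappa z_+$ with $\kappa\ne0$. Choose an affine $\psi$ such that $\phi(\psi(x))$ is affine with nonzero slope on an interval containing all the given ones.

Form a network with hidden neurons $\phi(x-b_j)$ and two copies of $\phi(\psi(x))$. The first copy determines $x$, and
$$(x-b_j)_+=\big(\phi(x-b_j)-\alpha(x-b_j)\big)/\kappa.$$
So the network can realize all the required outputs. Add as further outputs every hidden neuron and the difference of the two copies.

Replacing $\phi$ by $\sigma_R$ gives a $\sigma$-network after rescaling the weights. Apply the verifier to it. The boundaries of the hulls converge uniformly as $R\to\infty$, so the LP widths converge. Every hidden neuron is an output, so the price bound keeps its lines bounded. Along a subsequence, all of the finitely many lines therefore converge to valid lines for $\phi$. Output bounds are continuous in the lines, so the price bound and any monotonicity pass to the limit.

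In the limit, the difference of the copies has LP width zero, so their lines are exact. Finally, the map $a\mapsto(a-\alpha(x-b_j))/\kappa$ carries the trapezoids and hulls of $\phi(x-b_j)$ to those of $(x-b_j)_+$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Rescale $I$ to $[-1,1]$ and define $L$ by
$$\chi_I(t)-L(t)=(1+t)\,g(\tfrac12)+(1-t)\,g(-\tfrac12).$$
Then (2) holds with equality for $C=2$. For validity, the right side must be at least $g(t)$.

If $|t|\le\frac12$, concavity gives $g(\pm\frac12)\ge g(t)/(2(1\mp t))$. The right side is then at least
$$\frac{g(t)}2\Big(\frac{1+t}{1-t}+\frac{1-t}{1+t}\Big)\ge g(t).$$
If $t\ge\frac12$, concavity gives $(1+t)g(\frac12)\ge\frac32g(t)$. The case $t\le-\frac12$ is symmetric.

The same construction for $-\sigma$ gives the upper line, with the same centre $o_I$. Lemma 1 now applies.

**Lower bound.** Apply Lemma 2 on $[-1,1]$ to two copies $a,\tilde a$ of $x_+$ and the outputs $f_\pm=a-\tilde a\pm x/2$. In the LP,
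$$|a-\tilde a|\le\frac{x+1}2-x_+=\frac{1-|x|}2,$$
so both LP widths are at most $1$.

Let $(L,U)$ and $(\tilde L,\tilde U)$ be the lines of the two copies. Evaluating $f_\pm$ at $x=\pm1$ shows that the two upper bounds sum to at least
$$U(1)+U(-1)-2\tilde L(0)+1\ge2.$$
Evaluating at $x=\mp1$ shows in the same way that the lower bounds sum to at most $-2$. Thus one output has width at least $2$.

**The ReLU rules.** The slope $s=u^2/(u^2+v^2)$ gives $A=uv^2/(u^2+v^2)\le\min(v/2,u)$, and symmetrically for $B$. Hence (3) holds with $C=2$.

Fast-Lin uses $s=u/(u+v)$. CROWN uses $s=1$ if $u\ge v$ and $s=0$ otherwise. Both have $A,B\le\min(u,v)$, so (3) holds with $C=3$.

For the matching lower bound, let $s_0=u/(u+v)$ and consider
$$f(x)=(c+x)_+-(c-x)_+-(1+s_0)x,\qquad |x|\le r,$$
with $x$ carried by an always active neuron. Both displayed neurons have interval $[-v,u]$. With lower slope $s$, the output bounds are $\pm\big(v/2+(1-s)u\big)$. The choice $s=1$ shows that the LP width is at most $v$. The price is therefore at least $1+2(1-s)u/v$. This tends to $3$ as $u/v\to\infty$ for Fast-Lin, and as $u\uparrow v$ for CROWN. ∎

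### A.3 Proof of Theorem 3

Suppose that a self-consistent monotone verifier has price $C<\infty$.

**Step 1: a family of nested lines.** For $b\in\mathbb R$ and $u,v>0$, we seek a lower line
$$s_b(u,v)\,(x-b)-h_b(u,v)$$
for $(x-b)_+$ on $[b-v,b+u]$. Put $A_b=(1-s_b)u+h_b$, $B_b=s_bv+h_b$ and $G_b=A_b+B_b$. We claim that one family satisfies all of the following.

- (a) $A_b,B_b,h_b\ge0$.
- (b) $G_b(u,v)+G_{b+u-v}(v,u)\le2C\min(u,v)$.
- (c) If $u\le u'$ and $v\le v'$, the line indexed by $(b,u',v')$ is at most the line indexed by $(b,u,v)$ on $[b-v,b+u]$.

Condition (a) expresses validity.

To obtain (b), put $b'=b+u-v$ and use the output $(x-b)_++(x-b')_+-x$ on $[b-v,b+u]=[b'-u,b'+v]$. The two chords sum to $x-b+v$, so the LP maximum is $v-b$. The LP minimum is $-\min(b,b')$. The LP width is therefore $\min(u,v)$. At the midpoint, the two trapezoids have heights at least $G_b(u,v)/2$ and $G_{b'}(v,u)/2$. The CROWN width is at least their sum, so the price bound implies (b).

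To obtain (c), use the outputs $(x-b)_+-tx$. Let $L_J$ and $L_I$ be the lower lines on intervals $J\subseteq I$. Monotonicity gives
$$\min_{x\in J}\big(L_J(x)-tx\big)\ge\min_{x\in I}\big(L_I(x)-tx\big).\tag{6}$$
If (6) holds for all real $t$, choosing $t$ to be the slope of $L_I$ gives (c).

It remains to meet all the conditions at once. For each index $(b,u,v)$, the pairs $(s,h)$ satisfying (a) and $G_b\le2C\min(u,v)$ form a compact set. It is nonempty because it contains CROWN's line. Each instance of (b) or (6) is a closed condition on the product of these sets.

Given finitely many instances, add (b) for every index that occurs. The collection stays finite, because $(b,u,v)\mapsto(b+u-v,v,u)$ is an involution. Lemma 2 supplies lines satisfying all of these instances, and (b) places those lines in the compact sets. Tychonoff's theorem proves the claim.

**Step 2: averaging.** The families satisfying (a)–(c) form a nonempty compact convex set in the product topology. The Markov–Kakutani theorem states that commuting continuous affine self-maps of such a set have a common fixed point.

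Apply it first to the translations of $b$. This gives a family independent of $b$. Such families again form a compact convex set, which is preserved by the dilations
$$(s,h)(u,v)\mapsto\big(s(\lambda u,\lambda v),\ h(\lambda u,\lambda v)/\lambda\big),\qquad\lambda>0.$$
A second application gives a family in which $s$ is homogeneous of degree $0$ and $h$ is homogeneous of degree $1$.

Average this family with its reflection $\big(1-s(v,u),\,h(v,u)\big)$. The reflection replaces $L_I(z)$ by $z+L_{-I}(-z)$, so it preserves (a)–(c) and exchanges $G(u,v)$ with $G(v,u)$. The averaged family satisfies
$$s(1,1)=\tfrac12,\qquad G(u,v)\le C\min(u,v).\tag{7}$$

**Step 3: differential inequalities.** Write $s(y)=s(y,1)$ and $h(y)=h(y,1)$. For $1\le y<\tilde y$, let $\Delta s=s(\tilde y)-s(y)$ and $\Delta h=h(\tilde y)-h(y)$.

Apply (c) to $[-1,y]\subseteq[-1,\tilde y]$ at the points $0$, $y$ and $-1$. This gives
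$$\Delta h\ge0,\qquad y\,\Delta s\le\Delta h,\qquad-\Delta s\le\Delta h.$$
Next apply (c) to $[-1,\tilde y]\subseteq[-\tilde y/y,\tilde y]$ at $0$ and $-1$. By homogeneity,
$$\Delta h\le(\tilde y-y)\frac{h(y)}y,\qquad\Delta s+\Delta h\le(\tilde y-y)\frac{h(y)}y.$$
Thus $h$ and $s$ are locally Lipschitz, and almost everywhere
$$h'\ge0,\qquad s'\le\frac{h'}y,\qquad s'\le\frac hy-h'.\tag{8}$$

**Step 4: integration.** Define $w(y)=\ln y/(1+y)$ on $[1,\rho]$ and $w(y)=1/\rho$ for $y\ge\rho$. This function is continuous. On $[1,\rho]$ we have $yw\le1$ and
$$w'=\frac{1-yw}{y(1+y)}\ge0.$$
On that interval, combine the last two inequalities of (8) with the nonnegative weights
$$\frac{y(1+w)}{1+y}\qquad\text{and}\qquad\frac{1-yw}{1+y},$$
which sum to $1$. The result is $s'\le wh'+w'h=(wh)'$. For $y>\rho$ we also have $s'\le h'/y\le h'/\rho=(wh)'$. Since $w(1)=0$ and $w\le1/\rho$, integration yields
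$$s(y)-\tfrac12\le h(y)/\rho\qquad(y\ge1).\tag{9}$$

On $[-1,y]$ we have $s(y)=(y+B-A)/(y+1)$, and $0\le A,B\le C$ by (a) and (7). Hence $s(y)\to1$ as $y\to\infty$. By continuity, $s$ takes every value $\eta\in(\frac12,1)$. At a point where $s(y)=\eta$, (7) and (9) give
$$C\ge G(y,1)=1+(1-\eta)(y-1)+2h(y)\ge1+\rho(2\eta-1).$$
Letting $\eta\to1$ proves $C\ge1+\rho$. ∎

### A.4 Proof of Theorem 4

**ReLU.** Suppose that the price is finite. For ReLU, Lemma 2 needs no limit and returns the verifier's own lines. We may therefore add the condition $h_b\equiv0$ throughout Section A.3, since it is closed, convex, and preserved by all the maps in Step 2. Then (9) gives $s\le\frac12$, contradicting $s(y)\to1$.

**Sigmoid and Tanh.** We first show that a monotone rule in the search space is nested. Consider the network
$$\sigma(x)-t\,\frac{\sigma(\delta x)-\sigma(0)}{\delta\,\sigma'(0)},\qquad x\in I.$$
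The lines of the second neuron meet its graph and have slopes in $\sigma'(\delta I)$. After the displayed rescaling, both converge uniformly to $x$ as $\delta\downarrow0$. Monotonicity therefore implies (6) for every $t$, so the lower lines are nested. The same argument applies to the upper lines.

Fix $J=[l,u]$. Since $\sigma$ is bounded, the chord of $I=[l,u']$ has slope less than $\sigma'(l)$ for large $u'$. Then $L_I$ must be the chord, and nestedness forces $L_J(l)=\sigma(l)$. By strict convexity on $(-\infty,0]$, no tangent at a point of $(l,0]$ passes through $(l,\sigma(l))$. Thus $L_J$ is the line in (5).

Conversely, let $J=[l',u']\subseteq I=[l,u]$ and use (5). If $L_J$ is the chord, then $L_I\le L_J$ at both ends of $J$, and hence on $J$. Otherwise $l'<0$ and $L_J$ is the tangent at $l'$. The slope of $L_I$ is then at most $\sigma'(l)\le\sigma'(l')$, and $L_I(l')\le\sigma(l')=L_J(l')$. Again $L_I\le L_J$ on $J$.

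Both directions hold for the upper lines by symmetry. ∎

### A.5 Proof of Theorem 5

We use the doubling technique familiar from online algorithms. Define
$$\theta(I)=\max_{x,y\in I,\ 0\le t\le1}\big|\sigma(tx+(1-t)y)-t\sigma(x)-(1-t)\sigma(y)\big|.$$
This quantity is nondecreasing in $I$, continuous in the endpoints, and at most the oscillation of $\sigma$ on $I$. Some vertical section of $H_I$ has length at least $\theta(I)$. Section length is a nonnegative concave function, so $\theta(I)\le2D_I$.

If $\theta(I)=0$, then $\sigma$ is affine on $I$ and we use exact lines. Otherwise the *level* of $I$ is the integer $k$ with $2^{k-1}\le\theta(I)<2^k$.

**Cells.** Fix $k$ and put $\tau=2^k$. Starting from a cut point at $0$ and moving in both directions, divide $\mathbb R$ into consecutive closed cells with $\theta=\tau$. If this value is never reached, the last cell on that side is a half-line. Uniform continuity on bounded sets prevents the cut points from accumulating.

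Each cell has a line that is within $\tau$ of $\sigma$ on the cell and exact at its finite endpoints. For a bounded cell, take the chord. For a half-line, take a subsequential limit of chords from its endpoint.

An interval $I$ of level $k$ contains at most one cut point. We assign it a type and a line $\ell_I$.

- Type 0: $I$ has no interior cut point. Use the line of its cell.
- Type 1: $I$ has an interior cut point, and the left cell's line is within $3\tau$ of $\sigma$ on $I$. Use that line.
- Type 2: neither case holds. Use the right cell's line.

In type 2 the error is also at most $3\tau$. To see this, let $b$ be the cut point, and let $e$ be $\sigma$ minus the line of the cell containing the longer side of $I$. Since $e(b)=0$, we have $|e(b-t)+e(b+t)|\le2\theta(I)<2\tau$ whenever $b\pm t\in I$. On the longer side $|e|\le\tau$, so $|e|\le3\tau$ throughout $I$. At least one of the two cell lines therefore has error at most $3\tau$.

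**Ranks.** The *rank* of $I$ is the pair (level, type), ordered lexicographically. If $J\subseteq I$, the rank of $J$ is at most that of $I$. Indeed, within a level, both an interior cut point and a failure of the left line persist under enlargement. If the ranks are equal, then $\ell_J=\ell_I$.

Put $E_{(k,0)}=2^k$, $E_{(k,1)}=E_{(k,2)}=3\cdot2^k$ and $S_\nu=2\sum_{\nu'<\nu}E_{\nu'}$. For $I$ of rank $\nu$, set
$$L=\ell_I-E_\nu-S_\nu,\qquad U=\ell_I+E_\nu+S_\nu.$$
On $I$, both $\sigma-L$ and $U-\sigma$ lie in $[S_\nu,\,S_\nu+2E_\nu]$. Nested intervals of equal rank receive the same lines. For $\nu'<\nu$ we have $S_{\nu'}+2E_{\nu'}\le S_\nu$. Hence the rule is valid and nested.

**Price.** At level $k$,
$$S_\nu+2E_\nu\le14\sum_{j\le k}2^j=28\cdot2^k\le56\,\theta(I)\le112\,D_I.$$
Let $o_I$ be the midpoint of the vertical section of $H_I$ at $c$. The convex set $K=H_I-o_I$ contains $(0,\pm D_I/2)$. Each vertex of $T_I$ is an endpoint of the graph displaced vertically by at most $112D_I$. It therefore lies in $o_I+K+224K=o_I+225K$. Lemma 1 completes the proof. ∎

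### A.6 Proof of Theorem 6

Put $C=1+\rho$ and $P_k=P_k(\mathbb B)$. Let $Q_k\subseteq P_k$ be obtained by replacing each $T_I$ with $H_I$. With $\lambda_k=\frac12(C+2)^{-k}$, we construct points $\mathbf y_k$ such that
$$\mathbf y_k+\lambda_k(P_k-P_k)\subseteq Q_k.\tag{10}$$
For $k=0$, take $\mathbf y_0=\mathbf x_0$.

Assume (10), and consider a neuron of layer $k+1$ with interval $I$. Its pre-activation $z$ has range $I$ on $P_k$. By (10), $z(\mathbf y_k)$ is at distance at least $\lambda_k|I|$ from both ends of $I$.

Concavity gives $g(c\pm r/C)\le(1+1/C)D_I$. By (2), the affine quantity $d=\chi_I(z)-a$ thus lies in $[0,M]$ on $T_I$, where $M=(C+1)D_I$. Extend $\mathbf y_k$ to $\mathbf y_{k+1}$ by setting $d=\lambda_{k+1}M$ at each such neuron.

Take any point of $\mathbf y_{k+1}+\lambda_{k+1}(P_{k+1}-P_{k+1})$. Its coordinates up to layer $k$ lie in $Q_k$ by (10). At each new neuron, $0\le d\le2\lambda_{k+1}M$, and $z$ is at distance at least $(\lambda_k-\lambda_{k+1})|I|$ from both ends of $I$. Concavity gives
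$$g(z)\ge2(\lambda_k-\lambda_{k+1})D_I=2\lambda_{k+1}M\ge d.$$
Thus $(z,a)\in H_I$, which proves (10) for $k+1$.

Applying an output's affine map to (10) with $k=m-1$ shows that its LP width is at least $2\lambda_{m-1}=(3+\rho)^{-(m-1)}$ times its CROWN width. ∎
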